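# Doubly exponential hedges in multi-dimensional martingale optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** De March showed that, in dimension $d\ge2$, the pointwise dual of the martingale optimal transport problem may have no optimizer for a smooth cost and compactly supported marginals. He expected the quasi-sure optimizers to be integrable in this situation. We study how large the dual variables must be. Suppose that the target law has a density bounded above and below on a bounded convex domain, that the initial law has $n$ atoms, and that the cost takes values in $[0,1]$. We prove that positions of size $(Cn^3/\varepsilon)^{2^{n-1}-1}$ always suffice to superhedge within $\varepsilon$ of the optimal price. Positions of size $(\varepsilon_0/\varepsilon)^{2^{n-1}-1}$ can be necessary, already for the uniform law on a square and a cubic cost. For each fixed pair of such marginals, and each Lipschitz cost satisfying a non-degeneracy condition, the exact order for pointwise superhedging is $\varepsilon^{-(2^k-1)}$, where $k$ is a geometric depth of the irreducible paving. We deduce the optimal Hölder exponent of the value as a function of an $n$-point initial law. Finally, we disprove the expected integrability, with a cubic cost and irreducible marginals having analytic densities on rectangles.

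## 1 Introduction

Martingale optimal transport computes the largest expected value of a payoff $c(X,Y)$ over martingales with prescribed marginals $\mu,\nu$. Its dual, see Beiglböck, Henry-Labordère & Penkner [2], seeks the cheapest superhedge
$$\varphi(x)+\psi(y)+h(x)\cdot(y-x)\ge c(x,y),$$
where $h$ is the position in the underlying assets. On the line, Beiglböck, Nutz & Touzi [4] obtained dual optimizers through two relaxations: the inequality holds only quasi-surely, and $\varphi,\psi$ need not be integrable. Beiglböck, Lim & Obłój [3] then showed that neither relaxation is needed for $C^2$ costs and compactly supported marginals.

De March [7] extended quasi-sure duality to $\mathbb R^d$, under an assumption which always holds in the plane, using the irreducible paving of De March & Touzi [8]. His Example 4.1, where three components meet in a T-junction, shows that the first relaxation remains necessary for smooth costs. In the same subsection he states the belief that integrability survives.

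This leaves two questions: how large must a nearly optimal superhedge be, and can the second relaxation be dropped for smooth data?

We answer the first question for finitely supported $\mu$ and a target with a density bounded above and below on a convex domain. The mechanism is simple. If the dual potentials of two neighbouring components differ by $M$ along their common wall, then gluing them at price $\varepsilon$ requires a kink of size $M^2/\varepsilon$. At a T-junction, this kink becomes a mismatch along the next wall, and the size is squared again. We show that the number of squarings can be read off the paving, and that it can be as large as $n-1$.

The answer to the second question is negative. We give an explicit smooth problem whose dual optimizer is unique up to an affine function, and which can be tuned so that this optimizer blows up arbitrarily fast.

Several ideas come from other fields. Repeated squaring underlies Khachiyan's example of a semidefinite program with huge solutions, see Pataki & Touzov [13]. Sturm [16] proved error bounds with exponent $2^{-k}$ for linear matrix inequalities, where $k$ counts steps of the facial reduction of Borwein & Wolkowicz [5]. Our depth plays the role of this number, and here the exponent is attained for *every* pair of marginals in the class. The splitting procedure defining the depth is the regularity tree of Jaume & Rote [10]. The link between the convex order and power diagrams appears in Kleiner, Moldovanu, Strack & Whitmeyer [11].

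Within martingale transport, Brückerhoff & Juillet [6] proved that the value is in general discontinuous in the marginals when $d\ge2$; see also Mattesini & Wiesel [12] on continuity. For the martingale Benamou–Brenier problem, Schachermayer & Siorpaes [14] prove integrability of the dual optimizer when the pair is irreducible and $\mu$ is compactly supported inside the component. Beiglböck, Hasenbichler & Pammer [1] show that a convex potential need not certify optimality in that problem. Our results concern the size of the dual variables for linear costs.

Section 2 defines the depth. Section 3 states the results, Section 4 describes the examples, and Section 5 contains the proofs.

**Notation.** We write $(X,Y)$ for the coordinates of $\mathbb R^d\times\mathbb R^d$, $\preceq$ for the convex order, and $\mathcal M(\mu,\nu)$ for the set of martingale couplings. A set is polar if it is null for every $\mathbb P\in\mathcal M(\mu,\nu)$, and "q.s." means outside a polar set. We set $\varphi\oplus\psi:=\varphi(X)+\psi(Y)$ and $h^\otimes:=h(X)\cdot(Y-X)$. Integrals are denoted by $\mu[f]$, and the Wasserstein distance by $\mathcal W_1$. The letters $C,\gamma$ denote positive constants which may change from line to line.

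## 2 The dual problem and the depth of the paving

### 2.1 Preliminaries

The following assumptions hold throughout.

- $d\ge2$, and $U\subset\mathbb R^d$ is bounded, open and convex. We write $\|g\|:=\sup_U|g|$.
- $\nu$ is a probability on $U$ whose density is bounded above, and bounded below by some $m>0$.
- $\mu\preceq\nu$, and $c:\overline U\times\overline U\to[0,1]$ is Borel.

The primal value is $\mathbf S=\mathbf S_{\mu,\nu}(c):=\sup_{\mathbb P\in\mathcal M(\mu,\nu)}\mathbb P[c]$. We use two facts from [8, Theorems 2.1 and 2.5].

**(P1)** There is $\widehat{\mathbb P}\in\mathcal M(\mu,\nu)$ such that the components $I(x):=\operatorname{ri}\operatorname{conv}\operatorname{supp}\widehat{\mathbb P}_x$ satisfy $x\in I(x)$ and are pairwise equal or disjoint. For every $\mathbb P\in\mathcal M(\mu,\nu)$, we have $\operatorname{supp}\mathbb P_x\subset\operatorname{cl}I(x)$ for $\mu$-a.e. $x$.

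**(P2)** Every Borel polar set is contained in $\{X\in N_\mu\}\cup\{Y\in N_\nu\}\cup\{Y\notin I(X)\}$, for some $\mu$-null set $N_\mu$ and $\nu$-null set $N_\nu$.

The pair is *irreducible* if $I=U$, $\mu$-a.e.

Unless stated otherwise, $\mu=\sum_{i=1}^np_i\delta_{z_i}$ with distinct atoms and $p_i>0$, and we put $c_i:=c(z_i,\cdot)$. Since $p_i\widehat{\mathbb P}_{z_i}\le\nu$, the components $I(z_i)$ are open and have $\nu$-null boundaries. Hence $Y\in I(X)$ q.s., and these components cover $U$ up to a null set. We call their collection the *paving*.

**Definition 2.1.** A *pointwise superhedge* is a triple $(\varphi,\psi,h)$ with $\varphi\in L^1(\mu)$, $\psi\in L^1(\nu)$, and $\varphi\oplus\psi+h^\otimes\ge c$ on $\operatorname{supp}\mu\times U$. For a *quasi-sure superhedge*, the inequality is required q.s. A superhedge is *$\varepsilon$-optimal* if $\mu[\varphi]+\nu[\psi]\le\mathbf S+\varepsilon$. We set
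$$L(\varepsilon):=\inf\Big\{\max_i|h(z_i)|:\ (\varphi,\psi,h)\text{ is an }\varepsilon\text{-optimal pointwise superhedge}\Big\}.$$

### 2.2 Depth

A *convex partition* $\mathcal Q$ is a finite family of disjoint nonempty open convex subsets of $U$, called cells, which covers $U$ up to a null set. A *block* is a nonempty open convex set which is a union of cells up to a null set.

For a block $G$, let $\mathfrak F(G)$ be the cone of convex functions on $G$ which are affine on each cell of $G$. Call two cells of $G$ equivalent if every $f\in\mathfrak F(G)$ is given by the same affine function on both. Summing finitely many elements of $\mathfrak F(G)$, we obtain $f_G\in\mathfrak F(G)$ with different affine pieces on inequivalent cells.

The function $f_G$ is the maximum of its pieces. The part of $G$ where one piece strictly exceeds the others is therefore a block, made of one equivalence class. To *split* $G$ is to replace it by these blocks. If there is a single class, we say that $G$ does not split.

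**Definition 2.2.** Let $\mathcal P_0:=\{U\}$, and obtain $\mathcal P_{j+1}$ by splitting every block of $\mathcal P_j$. The *depth* of $\mathcal Q$ is the least $k$ such that $\mathcal P_k=\mathcal Q$, and is infinite if there is none.

**Proposition 2.3.** *A convex partition is the paving of $(\mu,\nu)$ for some finitely supported $\mu\preceq\nu$ if and only if its depth is finite.*

The proof is in Subsection 5.1. The number of blocks increases at each of the first $k$ steps, so $k\le n-1$ when $\mu$ has $n$ atoms. Depth zero means irreducibility.

### 2.3 Walls

A *wall* between distinct cells $K,K'$ is a nonempty relatively open subset $F$ of a hyperplane, with unit normal $e$, such that for some $r>0$,
$$F-se\subset K\quad\text{and}\quad F+se\subset K'\qquad\text{for all }0<s<r.$$
We call $r$ its reach, and we say that $K,K'$ are *adjacent*. A block with more than one cell contains adjacent cells; see the proof of Lemma 5.4.

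**Definition 2.4.** Let the paving have depth $k\ge1$. The cost is *non-degenerate* if there are components $K,K'$ in the same block of $\mathcal P_{k-1}$, and a wall $F$ between them, with the following property: for all $z_i\in K$ and $z_j\in K'$, the function $c_i-c_j$ is not affine on any nonempty relatively open subset of $F$.

Walls may be shrunk. For a $C^2$ cost, it is thus enough that each of these differences has a nonzero second derivative along $F$ at one common point. Since $d\ge2$, this holds on an open dense set of $C^2$ costs. It holds in particular for $c=g(x)|y|^2$ when $g$ separates the atoms.

## 3 Main results

### 3.1 The worst case

**Theorem 3.1.** *Let $n\ge2$.*

*(i) There is $C$, depending only on $\nu$, such that for every $\mu\preceq\nu$ with at most $n$ atoms and every Borel cost with values in $[0,1]$,*
$$L(\varepsilon)\le\big(Cn^3/\varepsilon\big)^{2^{n-1}-1},\qquad0<\varepsilon\le1.$$

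*Now let $\nu$ be uniform on $(0,1)^d$ and $c(x,y)=x_1y_2^2$. There is an absolute constant $\varepsilon_0>0$ with the following properties.*

*(ii) There is $\mu\preceq\nu$ with $n$ atoms such that, for all $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-optimal pointwise superhedge satisfies*
$$\mu[|h|]\ge(\varepsilon_0/\varepsilon)^{2^{n-1}-1}.\tag{3.1}$$

*(iii) For each $0<\varepsilon\le\varepsilon_0$, there is $\mu\preceq\nu$ with $n$ atoms, depending on $\varepsilon$, such that $(\mu,\nu)$ is irreducible and every $\varepsilon$-optimal quasi-sure superhedge satisfies (3.1).*

The bound in (i) does not depend on the locations or weights of the atoms. By (ii), the fixed accuracy $\varepsilon_0/2$ already requires positions of size $2^{2^{n-1}-1}$. By (iii), the quasi-sure formulation does not improve the worst case. The three parts are proved in Subsections 5.2, 5.4 and 5.5.

### 3.2 The exponent of a given pair

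**Theorem 3.2.** *Let $\mu\preceq\nu$ be finitely supported, with a paving of depth $k$.*

*(i) For every Borel cost with values in $[0,1]$, we have $L(\varepsilon)\le C\varepsilon^{-(2^k-1)}$ for $0<\varepsilon\le1$.*

*(ii) If $k\ge1$ and $c$ is Lipschitz and non-degenerate, then $L(\varepsilon)\ge\gamma\,\varepsilon^{-(2^k-1)}$ for all small $\varepsilon>0$.*

*The constants depend on $\mu,\nu$ and $c$.*

In particular, pointwise dual attainment fails for a generic $C^2$ cost at every reducible pair of this class. The theorem is proved in Subsections 5.2 and 5.4.

### 3.3 Dependence on the initial law

In [7, Subsection 3.4], it is suggested that a reducible pair be replaced in practice by a nearby irreducible one. We compute the error for a natural choice. Let $\bar z$ be the barycenter of $\nu$. For $0<\eta<1$, let $\mu^\eta$ be the image of $\mu$ under $x\mapsto(1-\eta)x+\eta\bar z$.

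**Corollary 3.3.** *Let $c$ be Lipschitz.*

*(i) If $\mu,\mu'\preceq\nu$ have at most $n$ atoms, $n\ge2$, then*
$$|\mathbf S_{\mu,\nu}(c)-\mathbf S_{\mu',\nu}(c)|\le Cn^3\,\mathcal W_1(\mu,\mu')^{1/2^{n-1}},$$
*where $C$ depends only on $\nu$ and the Lipschitz constant of $c$.*

*(ii) The pair $(\mu^\eta,\nu)$ is irreducible. Under the assumptions of Theorem 3.2 (ii), for small $\eta$,*
$$\gamma\,\eta^{1/2^k}\le\mathbf S_{\mu^\eta,\nu}(c)-\mathbf S_{\mu,\nu}(c)\le C\eta^{1/2^k}.$$

Depth $n-1$ occurs for the uniform law on the cube (Example 4.2), so the exponent in (i) cannot be improved. The proof is in Subsection 5.5.

### 3.4 Failure of integrability

Here $\mu$ has a density. By a *dual optimizer* we mean a Borel triple such that $\xi:=\varphi\oplus\psi+h^\otimes\ge c$ q.s. and $\mathbb P[\xi]\le\mathbf S$ for all $\mathbb P\in\mathcal M(\mu,\nu)$. By weak duality, this includes the Borel optimizers for the usual price and for the extended price of [7].

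**Theorem 3.4.** *Let $\sigma\in C^\infty([0,1])$ be positive on $(0,1)$, with $\sigma(0)=\sigma(1)=0$ and $|\sigma'|\le1$. Define $f$ on $(0,1)$ by $f''=1/\sigma$ and $f(\frac12)=f'(\frac12)=0$. Let $c(x,y)=x_1y_2^2$, and let $\mu$ be uniform on $(0,1)\times(-\frac13,\frac13)^{d-1}$.*

*There is a law $\nu\succeq\mu$, with a positive $C^\infty$ density on $[0,1]\times[-1,1]^{d-1}$, such that $(\mu,\nu)$ is irreducible and the following holds. A dual optimizer exists. It is unique up to null sets and the addition of $(-\ell,\ell,-\nabla\ell)$ with $\ell$ affine. The functions*
$$\varphi(x)+f(x_1),\qquad\psi(y)-f(y_1),\qquad h(x)+f'(x_1)e_1$$
*are essentially bounded. In particular:*

*(i) For $\sigma(t)=t^3(1-t)^3$, the density of $\nu$ is real analytic, and every dual optimizer has $\varphi,h\notin L^1(\mu)$ and $\psi\notin L^1(\nu)$.*

*(ii) Given an unbounded nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$, one may choose $\sigma$ so that every dual optimizer has $\mu[\omega(|\varphi|)]=\nu[\omega(|\psi|)]=\mu[\omega(|h|)]=\infty$.*

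Thus the convex moderators of [7] cannot be removed for smooth compactly supported data, and no weaker moment condition holds in general. The proof is in Subsection 5.6.

## 4 Examples

### 4.1 One T-junction

**Example 4.1.** In [7, Example 4.1], the components are the left half of $(-1,1)^2$ and its two right quarters. Take $f\in\mathfrak F(U)$. Its two right pieces agree with the left piece on the vertical axis, and with each other on the horizontal axis. Hence they coincide. So $\mathcal P_1$ consists of the two halves, and the depth is $2$. For non-degenerate Lipschitz costs, $L(\varepsilon)$ has exact order $\varepsilon^{-3}$.

### 4.2 A staircase of T-junctions

**Example 4.2.** Let $\nu$ be uniform on $U=(0,1)^d$. Put $\tau_j:=1-2^{-j}$ for $0\le j<n$, and $\tau_j:=1$ for $j\ge n$. Put $v_j:=e_1$ for odd $j$ and $v_j:=e_2$ for even $j$. The boxes
$$K_j:=\{y\in U:\ \tau_j<y\cdot v_j<\tau_{j+2},\ \ y\cdot v_{j+1}<\tau_{j+1}\},\qquad0\le j<n,$$
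form a convex partition. They are obtained by cutting $K_{n-1}$ off the cube, then cutting $K_{n-2}$ off the remainder in the perpendicular direction, and so on.

A block with more than one cell splits: use $(y\cdot v_j-\tau_j)^+$, where $j$ is the largest index of its cells. So the depth is finite.

Let $z_j$ be the center of $K_j$, let $p_j:=\nu[K_j]\ge2^{-j-2}$, and let $\mu:=\sum_{j=0}^{n-1}p_j\delta_{z_j}$. By the proof of Proposition 2.3, the $K_j$ are the components of $(\mu,\nu)$. This is the measure of Theorem 3.1 (ii). Comparing that statement with Theorem 3.2 (i) shows that the depth is $n-1$.

### 4.3 A martingale carried by parabolas

**Example 4.3.** Take $\sigma$ and $\mu$ as in Theorem 3.4, and let $U:=(0,1)\times(-1,1)^{d-1}$. Write $y=(y_1,w)$ with $w=(y_2,\dots,y_d)$, and set
$$q(w):=y_2^2-\tfrac13,\qquad\Phi(t,w):=\big(t-\sigma(t)q(w),\,w\big).$$
Let $X\sim\mu$. Given $X$, let $Y_2,\dots,Y_d$ be independent, with $Y_i$ having density $\frac12(1+3X_iy_i)$ on $(-1,1)$. Put $Y:=\Phi(X_1,Y_2,\dots,Y_d)$.

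We have $\mathbb E[Y_i|X]=X_i$ for $i\ge2$, and $\mathbb E[Y_2^2|X]=\frac13$. So $(X,Y)$ is a martingale. Denote its law by $\mathbb P^*$, and the law of $Y$ by $\nu$.

The vector $(X_1,Y_2,\dots,Y_d)$ is uniform on $U$. The map $\Phi$ is a diffeomorphism of $\overline U$, with Jacobian $1-\sigma'q\in[\frac13,\frac53]$. Hence $\nu$ has a positive smooth density on $\overline U$, which is analytic when $\sigma$ is. The support of $\mathbb P^*_x$ is $\Sigma_{x_1}$, where $\Sigma_t:=\Phi(\{t\}\times[-1,1]^{d-1})$.

## 5 Proof of the main results

### 5.1 Reduction to finite dimension

Encode $(\varphi,h)$ by the affine functions $a_i(y):=-\varphi(z_i)-h(z_i)\cdot(y-z_i)$. Pointwise superhedging means $\psi\ge\max_i(c_i+a_i)$. For a block $G$ of the paving, set
$$D^c_G(a):=\int_G\max_{z_i\in G}(c_i+a_i)\,d\nu-\sum_{z_i\in G}p_ia_i(z_i),\qquad\mathbf S_G(c):=\sup_{\mathbb P\in\mathcal M(\mu,\nu)}\mathbb P[c\,\mathbf 1_{X\in G}],$$
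and write $D:=D^c_U$. Then $L(\varepsilon)$ is the infimum of $\max_i|\nabla a_i|$ over the families with $D(a)\le\mathbf S+\varepsilon$.

We have $\{X\in G\}=\{Y\in G\}$ q.s. Thus $D^c_G$ is unchanged when the same affine function is added to all the $a_i$. Moreover, martingale couplings can be chosen independently on disjoint blocks, so $\mathbf S=\sum_K\mathbf S_K(c)$, the sum being over the components.

**Lemma 5.1.** *(i) We have $\inf_aD^c_G(a)=\mathbf S_G(c)$. In particular, $D_G^c\ge D^0_G\ge0$.*

*(ii) If $G$ does not split, then $D^0_G(a)\ge\gamma\max_{z_i,z_j\in G}\|a_i-a_j\|$, and the infimum in (i) is attained.*

*Proof.* (i) The families $(\rho_i)_{z_i\in G}$ of nonnegative measurable functions on $G$ with sum one form a convex weak* compact set. Consider
$$\sum_{z_i\in G}\Big(\int_G\rho_i(c_i+a_i)\,d\nu-p_ia_i(z_i)\Big).$$
The supremum over $\rho$ is $D^c_G(a)$. The infimum over $a$ is $-\infty$ unless each $\rho_i\nu$ has mass $p_i$ and barycenter $z_i$. In that case it is the cost of the corresponding martingale coupling. The minimax theorem [15] gives the claim.

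(ii) Let $g:=\max_{z_i\in G}a_i$. Then $D^0_G(a)=\sum_{z_i\in G}p_i\widehat{\mathbb P}_{z_i}[g-a_i]$. If this vanishes, the closed convex set $\{g=a_i\}$ contains $\operatorname{supp}\widehat{\mathbb P}_{z_i}$, and hence $I(z_i)$. So $g\in\mathfrak F(G)$, and all the $a_i$ coincide because $G$ does not split.

Thus $D^0_G$ is continuous, positively homogeneous, and positive away from zero on the finite-dimensional space of families modulo a common affine function. The inequality follows by compactness. It makes $D^c_G$ coercive on that space, which gives attainment. ∎

**Proof of Proposition 2.3.** Consider the paving of a pair. Suppose that a block $G$ does not split but contains two components $K\ne K'$. For $c':=\mathbf 1_{K\times K'}$ we have $\mathbf S_G(c')=0$, so Lemma 5.1 provides $a$ with $D_G^{c'}(a)=0$. Then $D^0_G(a)=0$, and all the $a_i$ coincide. This gives $D^{c'}_G(a)=\nu[K']>0$, a contradiction. Hence the splitting continues until it reaches the paving.

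Conversely, let $\mathcal Q$ have finite depth. Let $\mu$ put mass $\nu[K]$ at the barycenter of $\nu|_K$, for each cell $K$. Then $\mu\preceq\nu$. Take $\mathbb P\in\mathcal M(\mu,\nu)$, and suppose that $\{X\in G\}=\{Y\in G\}$ a.s. for some $G\in\mathcal P_j$. With $b_i$ the affine piece of $f_G$ at $z_i$,
$$\sum_{z_i\in G}p_i\mathbb P_{z_i}[f_G-b_i]=\int_Gf_G\,d\nu-\int_Gf_G\,d\mu=0.$$
The integrands on the left are nonnegative, so $\mathbb P$ also preserves the blocks into which $G$ splits. By induction it preserves every cell. Hence $\mathbb P_{z_i}$ is the normalized restriction of $\nu$ to the cell of $z_i$, and the paving is $\mathcal Q$. ∎

### 5.2 Upper bounds

There is $\Theta\ge2$, depending only on $\nu$, such that
$$\nu[|\ell|\le M]\le\Theta M/\|\ell\|\qquad\text{for all affine }\ell\ne0\text{ and all }M>0.\tag{5.1}$$
This is clear if $M\ge\|\ell\|/2$. Otherwise, either the set is empty, or $|\nabla\ell|\ge\|\ell\|/(2\operatorname{diam}U)$ and the set lies in a slab of width $2M/|\nabla\ell|$.

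**Lemma 5.2.** *Consider at most $n$ bounded Borel functions $u_i$ with $\|u_i-u_j\|\le M$. Let $A_i$ be affine functions such that $\|A_i-A_j\|\ge\Lambda$ whenever $A_i\ne A_j$. Set*
$$u^A(y):=\max\{u_i(y):A_i(y)=\max\nolimits_jA_j(y)\}.$$
*Then $R:=\max_i(u_i+A_i)-\max_iA_i-u^A$ satisfies $R\ge0$ and $\nu[R]\le n^2\Theta M^2/(2\Lambda)$.*

*Proof.* We have $0\le R\le M$. If $R(y)>0$, then $0<A_j(y)-A_i(y)\le M$ for some $i,j$. Apply (5.1) to the at most $n^2/2$ unordered pairs with $A_i\neq A_j$. ∎

Notice that $u^{sA}=u^A$ for $s>0$.

**Proof of Theorem 3.1 (i).** We start from an arbitrary nearly optimal family and compress its scales one at a time. Put $T:=n^3\Theta/\varepsilon$ and $M_r:=T^{2^r-1}$. For $r=0,\dots,n-1$, we construct families of affine functions $b$ and $A$ such that:

- $A_i$ takes at most $n-r$ distinct values as $i$ varies;
- the functions $u_i:=c_i+b_i$ satisfy $\|u_i-u_j\|\le M_r$;
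- $D(b+A)\le\mathbf S+(r+1)\varepsilon/n$.

For $r=0$, take $b=0$ and use Lemma 5.1 (i).

Suppose that stage $r$ has been reached. If all the $A_i$ are equal, keep the same families. Otherwise, let $\Lambda$ be the least distance between distinct $A_i$, and set $\Lambda_r:=TM_r^2/2$. For $s>0$,
$$D(b+sA)=sD^0_U(A)+\nu[u^A]-\sum_ip_ib_i(z_i)+\nu[R_s],$$
where $R_s\ge0$ is the remainder of Lemma 5.2 for the family $sA$. If $\Lambda>\Lambda_r$, choose $s:=\Lambda_r/\Lambda<1$. Since $D^0_U(A)\ge0$ and $R_1\ge0$,
$$D(b+sA)\le D(b+A)+\frac{n^2\Theta M_r^2}{2\Lambda_r}=D(b+A)+\frac\varepsilon n,$$
and we replace $A$ by $sA$.

In either case, two distinct values $A',A''$ are now at distance at most $\Lambda_r$. For each $i$ with $A_i=A''$, replace $A_i$ by $A'$ and add $A''-A'$ to $b_i$. This preserves $b+A$ and removes one value. Since $M_r+\Lambda_r\le TM_r^2=M_{r+1}$, stage $r+1$ is reached.

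At stage $n-1$, the family $a:=b+A$ satisfies $D(a)\le\mathbf S+\varepsilon$ and $\|a_i-a_j\|\le M_{n-1}+1$. Subtract $a_1$ from all its members, and use $|\nabla\ell|\le C\|\ell\|$. ∎

**Proof of Theorem 3.2 (i).** A component does not split. By Lemma 5.1, there is therefore $a$ with $\sum_{K\in\mathcal P_k}D^c_K(a)=\mathbf S$.

Let $1\le j\le k$, and let $a$ be any family such that $u_i:=c_i+a_i$ satisfies $\|u_i-u_{i'}\|\le M$, with $M\ge1$. For $z_i\in G\in\mathcal P_{j-1}$, let $b_i$ be the piece of $f_G$ at $z_i$. Then $D^0_G(b)=0$. On a block $G'\in\mathcal P_j$ contained in $G$, the maximum of $(b_i)_{z_i\in G}$ is attained exactly by the indices with $z_i\in G'$. Lemma 5.2 gives, for $\Lambda>0$,
$$\sum_{G\in\mathcal P_{j-1}}D^c_G(a+\Lambda b)\le\sum_{G'\in\mathcal P_j}D^c_{G'}(a)+CM^2/\Lambda.$$
With $\Lambda:=M^2/\varepsilon$, this step costs $C\varepsilon$ and replaces $M$ by $CM^2/\varepsilon$.

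Applying it for $j=k,\dots,1$, we obtain a family with $D(a)\le\mathbf S+C\varepsilon$ and $\|a_i-a_{i'}\|\le C\varepsilon^{-(2^k-1)}$. Subtract $a_1$ and rescale $\varepsilon$. ∎

### 5.3 Estimates along the walls

Fix $a$ with $D(a)\le\mathbf S+\varepsilon$, where $\varepsilon\le1$. For each component $K$, define $\psi_K:=\max_{z_i\in K}(c_i+a_i)$ on all of $U$, and let $\psi:=\max_K\psi_K$. Since $\sum_KD^c_K(a)\ge\mathbf S$,
$$\sum_K\int_K(\psi-\psi_K)\,d\nu=D(a)-\sum_KD^c_K(a)\le\varepsilon.\tag{5.2}$$
For a wall $F$, we denote its area by $|F|$, and the mean of $|J|$ over $F$ by $\langle J\rangle_F$.

**Lemma 5.3.** *Let $F$ be a wall between $K$ and $K'$, with normal $e$ and reach $r$, and put $g:=\psi_{K'}-\psi_K$. Let $J$ be a bounded Borel function on $F$, $B\ge0$ and $\Lambda\in\mathbb R$. Suppose that, for $w\in F$ and $0<s<r$,*
$$g(w-se)\ge J(w)-B-\Lambda s,\qquad g(w+se)\le J(w)+B+\Lambda s.$$
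*Then, with $\varepsilon':=\varepsilon/(m|F|)$,*
$$\langle J\rangle_F\le B+\frac{2\varepsilon'}r+\sqrt{2\varepsilon'\Lambda^+},\qquad\Lambda^-\le\frac{2B}r+\frac{2\varepsilon'}{r^2}.$$

*Proof.* We have $\psi-\psi_K\ge g^+$ and $\psi-\psi_{K'}\ge g^-$. Considering the two signs of $J(w)$, we get
$$g^+(w-se)+g^-(w+se)\ge(|J(w)|-B-\Lambda s)^+.$$
Put $H:=\langle J\rangle_F-B$. By (5.2) and Jensen's inequality,
$$\int_0^r(H-\Lambda s)^+ds\le\varepsilon'.$$
If $H>0$, this integral is at least $Hr/2$ when $\Lambda r\le H$, and equals $H^2/(2\Lambda)$ otherwise. This proves the first bound. The integral is also at least $-Br-\Lambda r^2/2$, which proves the second. ∎

Fix one wall for each pair of adjacent components. Let $(a_K)$ be affine functions indexed by the components. For a wall $F$ between $K$ and $K'$, define the *jump* and the *kink* by
$$J_F:=(a_{K'}-a_K)|_F,\qquad\kappa_F:=(\nabla a_{K'}-\nabla a_K)\cdot e.$$
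Let $M_j$ be the maximum of $|\nabla a_K-\nabla a_{K'}|$ over components lying in a common block of $\mathcal P_j$.

**Lemma 5.4.** *For $1\le j\le k$, we have $M_j\le C\max_F\big(\langle J_F\rangle_F+\kappa_F^-\big)$. The maximum is over the chosen walls between components lying in a common block of $\mathcal P_{j-1}$, and $C$ does not depend on $(a_K)$.*

*Proof.* Let $\mathcal C$ be the polyhedral cone of families with $J_F=0$ and $\kappa_F\ge0$ on all these walls. Hoffman's theorem [9] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear constraints. Since $M_j$ is a seminorm, it suffices to prove that $M_j=0$ on $\mathcal C$.

Choose a separating hyperplane for each pair of components. For an adjacent pair, it is the hyperplane containing all their walls. These hyperplanes cut $U$ into open convex chambers. A chamber meets at most one component. It is therefore contained in that component up to a null set, and then entirely, by convexity.

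Let $K,K'$ lie in $G\in\mathcal P_{j-1}$. For almost every $(y,y')\in K\times K'$, the segment $[y,y']\subset G$ crosses the hyperplanes transversally and one at a time. Successive components along it are thus adjacent.

Take $(a_K)\in\mathcal C$, and consider on this segment the function given by $a_{K''}$ on each component $K''$. It extends continuously and has nondecreasing slopes, so it is convex. Hence $a_K(y)\ge a_{K'}(y)$. It follows that $\max_{K'\subset G}a_{K'}$ equals $a_K$ on each $K\subset G$, and so belongs to $\mathfrak F(G)$. By the definition of splitting, $a_K=a_{K'}$ whenever $K,K'$ lie in the same block of $\mathcal P_j$. ∎

### 5.4 Lower bounds

**Proof of Theorem 3.2 (ii).** Let $D(a)\le\mathbf S+\varepsilon$, with $\varepsilon\le1$. The constants below do not depend on $a$ or $\varepsilon$.

*Step 1: inside the components.* We have $D^0_K(a)\le D^c_K(a)\le D(a)\le2$. Choose an atom in each $K$, and call its affine function $a_K$. By Lemma 5.1 (ii), $\|a_i-a_K\|\le C$ for $z_i\in K$. Hence
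$$\psi_K=a_K+\chi_K,\qquad\chi_K\in\mathcal X_K:=\Big\{\max_{z_i\in K}(c_i+\ell_i):\ \ell_i\text{ affine},\ \|\ell_i\|\le C\Big\}.$$
The set $\mathcal X_K$ is compact for the uniform norm, and its elements are uniformly Lipschitz.

*Step 2: the first kink.* Take $K,K',F$ from Definition 2.4, and let $\chi\in\mathcal X_K$, $\chi'\in\mathcal X_{K'}$. The wall is covered by finitely many relatively closed sets, on each of which both maxima are attained by fixed indices. One of these sets has nonempty interior in $F$. By non-degeneracy, $\chi'-\chi$ is not affine on $F$.

By compactness, there is $\delta>0$ such that $\langle\chi'-\chi+\ell\rangle_F\ge\delta$ for all such $\chi,\chi'$ and all affine $\ell$. Apply Lemma 5.3 with $J=(\psi_{K'}-\psi_K)|_F$, $B=0$ and $\Lambda=M_{k-1}+C$. It yields
$$\delta\le C\varepsilon+C\sqrt{\varepsilon(M_{k-1}+C)}.$$
Hence $M_{k-1}\ge\gamma/\varepsilon$ for small $\varepsilon$.

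*Step 3: squaring.* Let $1\le j\le k-1$. On each wall of Lemma 5.4, apply Lemma 5.3 with $J=J_F$, $B=C$ and $\Lambda=\kappa_F\le M_{j-1}$. We get $\langle J_F\rangle_F\le C(1+\sqrt{\varepsilon M_{j-1}})$ and $\kappa_F^-\le C$. Therefore
$$M_j\le C\big(1+\sqrt{\varepsilon M_{j-1}}\big).$$
As $M_j\ge M_{k-1}\ge\gamma/\varepsilon$, this gives $M_{j-1}\ge\gamma M_j^2/\varepsilon$ for small $\varepsilon$. By induction, $M_0\ge\gamma\varepsilon^{-(2^k-1)}$. Finally, $\max_i|\nabla a_i|\ge M_0/2$. ∎

**Proof of Theorem 3.1 (ii).** We use Example 4.2 and keep track of the constants. Let $D(a)\le\mathbf S+\varepsilon$, with $\varepsilon\le1$. Here $\psi_{K_j}=c_j+a_j$. Put
$$\kappa_j:=(\nabla a_j-\nabla a_{j-1})\cdot v_j,\qquad1\le j<n.$$

*Step 1.* The set $F:=\{y\in U:y_1=\frac12,\ y_2<\frac12\}$ is a wall between $K_0$ and $K_1$ with reach $\frac14$. We have $c_1-c_0=\frac12\tau_3y_2^2$, with $\tau_3\ge\frac78$. The $L^1(F)$-distance from this function to the affine functions is bounded below by an absolute positive constant. Lemma 5.3, with $B=0$ and $\Lambda=\kappa_1$, gives absolute constants $\gamma_1,\varepsilon_1\in(0,1)$ such that
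$$\kappa_1\ge\gamma_1/\varepsilon\qquad\text{for }\varepsilon\le\varepsilon_1.$$

*Step 2.* Let $1\le j\le n-2$ and $r:=2^{-j-2}$. Use the coordinates $\xi:=y\cdot v_j-\tau_j$ and $\zeta:=y\cdot v_{j+1}-\tau_{j+1}$. Within $\{|\xi|,|\zeta|<r\}$, the cells $K_{j-1}$, $K_j$ and $K_{j+1}$ are respectively
$$\{\xi<0,\ \zeta<0\},\qquad\{\xi>0,\ \zeta<0\},\qquad\{\zeta>0\}.$$
So each two of them have a wall with area $r$ and reach $r$.

On one of these walls, let $\kappa$ be the kink, and let $\theta$ be the slope of the jump along the wall in the $(\xi,\zeta)$-plane. The mean absolute jump is at least $|\theta|r/4$. Lemma 5.3 with $B=1$ gives
$$|\theta|\le C_j\big(1+\sqrt{\varepsilon\kappa^+}\big),\qquad C_j:=12r^{-3}.\tag{5.3}$$

The two walls of $K_{j+1}$ have kinks $\kappa_{j+1}$ and $\kappa':=(\nabla a_{j+1}-\nabla a_{j-1})\cdot v_{j+1}$. The difference of their slopes is $\kappa_j$. Suppose that $\kappa_j\ge64C_j^3$. Then (5.3) implies
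$$\max(\kappa_{j+1},\kappa')\ge\frac{\kappa_j^2}{16C_j^2\varepsilon}.$$
The third wall has kink $\kappa_j$ and slope $\kappa'-\kappa_{j+1}$. By (5.3) again,
$$|\kappa'-\kappa_{j+1}|\le2C_j\kappa_j\le\frac{\kappa_j^2}{32C_j^2\varepsilon}.$$
Hence $\kappa_{j+1}\ge\kappa_j^2/(32C_j^2\varepsilon)$. Choose an absolute constant $\Gamma\ge4$ with $\Gamma^j\ge64C_j^3$ for all $j\ge1$. We have proved that
$$\kappa_j\ge\Gamma^j\quad\Longrightarrow\quad\kappa_{j+1}\ge\Gamma^{-j}\kappa_j^2/\varepsilon.\tag{5.4}$$

*Step 3.* Let $\varepsilon_0:=\min(\varepsilon_1,\gamma_1\Gamma^{-2})$ and $T:=\varepsilon_0/\varepsilon\ge1$. Step 1 gives $\kappa_1\ge\Gamma^2T$. Since $1/\varepsilon\ge T$, induction with (5.4) gives $\kappa_j\ge\Gamma^{j+1}T^{2^j-1}$ for $1\le j<n$. Finally,
$$\mu[|h|]\ge2^{-n-1}\big(|\nabla a_{n-2}|+|\nabla a_{n-1}|\big)\ge2^{-n-1}\kappa_{n-1}\ge T^{2^{n-1}-1}.\qquad∎$$

### 5.5 Perturbation of the initial law

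**Proof of Corollary 3.3.** *Upper bounds.* Let $(X',Y)$ be a martingale with marginals $\mu',\nu$. Choose $X\sim\mu$ with $\mathbb E|X-X'|=\Delta:=\mathcal W_1(\mu,\mu')$, conditionally independent of $Y$ given $X'$. Then
$$\mathbb E[h(X)\cdot(Y-X)]=\mathbb E[h(X)\cdot(X'-X)].$$
Integrating $\varepsilon$-optimal pointwise superhedges for $(\mu,\nu)$, we obtain
$$\mathbf S_{\mu',\nu}(c)\le\mathbf S_{\mu,\nu}(c)+\varepsilon+\big(\operatorname{Lip}(c)+L(\varepsilon)\big)\Delta.$$
For (i), take $\varepsilon:=Cn^3\Delta^{1/2^{n-1}}$, with the constant of Theorem 3.1 (i). If $\varepsilon>1$ there is nothing to prove. Otherwise $L(\varepsilon)\Delta\le\Delta^{1/2^{n-1}}$, and we conclude by exchanging $\mu$ and $\mu'$. For the upper bound in (ii), take $\varepsilon:=\eta^{1/2^k}$ and use Theorem 3.2 (i), with $\Delta\le C\eta$.

*Irreducibility.* Let $z_i^\eta$ be the atoms of $\mu^\eta$. The kernel $z_i^\eta\mapsto(1-\eta)\widehat{\mathbb P}_{z_i}+\eta\nu$ defines an element of $\mathcal M(\mu^\eta,\nu)$ which dominates $\eta\,\mu^\eta\otimes\nu$. So the pair is irreducible, and its polar sets are $\mu^\eta\otimes\nu$-null.

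*Lower bound.* Let $D^\eta$ be the functional $D$ for $\mu^\eta$. We have $a_i(z_i^\eta)=(1-\eta)a_i(z_i)+\eta\nu[a_i]$, and $c$ is nonnegative and Lipschitz. Hence
$$\begin{aligned}D^\eta(a)&\ge(1-\eta)D(a)+\eta\sum_ip_i\,\nu[\max\nolimits_ja_j-a_i]-C\eta\\&\ge(1-\eta)D(a)+\gamma\eta\max_{i,j}|\nabla a_i-\nabla a_j|-C\eta.\end{aligned}\tag{5.5}$$
Put $\varepsilon:=\eta^{1/2^k}$. Either $D(a)>\mathbf S+\varepsilon$, or the maximum in (5.5) is at least $L(\varepsilon)\ge\gamma\varepsilon/\eta$. In both cases $D^\eta(a)\ge\mathbf S+\gamma\varepsilon-C\eta$. Take the infimum over $a$, and note that $\eta=o(\varepsilon)$ since $k\ge1$. ∎

**Proof of Theorem 3.1 (iii).** Let $\mu$ be as in Example 4.2. An $\varepsilon$-optimal quasi-sure superhedge for $(\mu^\eta,\nu)$ dominates the cost $\mu^\eta\otimes\nu$-a.e. Its affine functions thus satisfy $D^\eta(a)\le\mathbf S_{\mu^\eta,\nu}(c)+\varepsilon$. By (5.5) and Corollary 3.3 (i), this implies $D(a)\le\mathbf S+2\varepsilon$, provided that $\eta$ is small in terms of $n$, $d$ and $\varepsilon$. Apply part (ii), and replace $\varepsilon_0$ by $\varepsilon_0/2$. ∎

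### 5.6 The non-integrable optimizer

**Proof of Theorem 3.4.** We use Example 4.3, and write $t=x_1$ and $t'=x_1'$.

*Step 1: irreducibility.* By (P1), for $\mu$-a.e. $x$ the component $I(x)$ contains the interior of $\operatorname{conv}\Sigma_t$. In particular it contains the points $(s,0)$ with $|s-t|<\sigma(t)/3$. If $t,t'$ lie in a compact subinterval of $(0,1)$ and are close enough, the corresponding components intersect, and so coincide. Hence $I$ is a.e. constant. Its closure carries $\nu$, so $I=U$.

*Step 2: an optimizer.* For $t,s\in(0,1)$ and $y\in U$, let
$$\mathbf Tf(t,s):=f(s)-f(t)-f'(t)(s-t)\ge0,\qquad\chi(y):=\sup_{0<t<1}\big\{tq(w)-\mathbf Tf(t,y_1)\big\}.$$
We have $\chi\le1$, and taking $t=y_1$ shows that $\chi\ge-1$. The derivative in $t$ of the expression in braces is
$$\frac{y_1-\big(t-\sigma(t)q(w)\big)}{\sigma(t)}.$$
Since $t\mapsto t-\sigma(t)q(w)$ is strictly increasing, the supremum is attained exactly when $y\in\Sigma_t$. Consequently
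$$c(x,y)\le\xi^*(x,y):=\tfrac t3+\chi(y)+\mathbf Tf(t,y_1),\qquad\text{with equality }\mathbb P^*\text{-a.s.}$$
For every $\mathbb P\in\mathcal M(\mu,\nu)$, Tonelli's theorem and the martingale property give, as in the one-dimensional theory of [4],
$$\mathbb P[\mathbf Tf(X_1,Y_1)]=\int_0^1\frac{\nu[(y_1-r)^+]-\mu[(x_1-r)^+]}{\sigma(r)}\,dr.$$
This does not depend on $\mathbb P$. Hence $\mathbb P[c]\le\mathbb P[\xi^*]=\mathbb P^*[\xi^*]=\mathbb P^*[c]$. So $\mathbb P^*$ is optimal, and a dual optimizer is
$$\varphi^*(x)=\tfrac{x_1}3-f(x_1),\qquad\psi^*(y)=\chi(y)+f(y_1),\qquad h^*(x)=-f'(x_1)e_1.$$

*Step 3: uniqueness.* Let $(\varphi,\psi,h)$ be any dual optimizer, and put $a_x(y):=-\varphi(x)-h(x)\cdot(y-x)$. By Step 1 and (P2), we have $\psi(y)\ge c(x,y)+a_x(y)$ for $\mu\otimes\nu$-a.e. $(x,y)$. By Step 2, equality holds $\mathbb P^*$-a.s. Fubini's theorem and continuity in $y$ show that, for $\mu\otimes\mu$-a.e. $(x,x')$,
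$$g:=c(x',\cdot)+a_{x'}-c(x,\cdot)-a_x\quad\text{satisfies}\quad g\le0\text{ on }\Sigma_t,\quad g\ge0\text{ on }\Sigma_{t'}.\tag{5.6}$$

Take such a pair with $\delta:=t'-t>0$, and write
$$g(y)=\delta q(w)+\alpha+\beta(y_1-t)+\lambda\cdot w.$$
Use (5.6) at $\pm w$ on $\Sigma_t$, and at two opposite zeros of $q$ on $\Sigma_{t'}$. We obtain
$$(\delta-\beta\sigma(t))\,q(w)+|\lambda\cdot w|\le-\alpha\le\beta\delta\qquad\text{for all }w\in[-1,1]^{d-1}.$$
The zeros of $q$ span $\mathbb R^{d-1}$, and $q$ takes the values $\pm\frac13$. Therefore
$$0\le-\alpha\le\beta\delta,\qquad|\lambda|\le C\beta\delta,\qquad|\delta-\beta\sigma(t)|\le3\beta\delta.$$
For $\delta\le\sigma(t)/6$ this gives $0\le\beta\le2\delta/\sigma(t)$. Thus $\alpha$, $\lambda$ and $\beta-\delta/\sigma(t)$ are $O(\delta^2)$, locally uniformly in $t\in(0,1)$.

Define the affine function
$$\ell_x(y):=a_x(y)+\tfrac t3-f(t)-f'(t)(y_1-t).$$
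The derivative in $t$ of $f(t)+f'(t)(y_1-t)$ is $(y_1-t)/\sigma(t)$. The preceding estimates therefore say that $\|\ell_{x'}-\ell_x\|=O(\delta^2)$.

By Fubini's theorem, almost every pair $(x,x')$ with $t<t'$ can be joined, for every $N$, through $N$ intermediate points whose first coordinates increase by at most $2/N$ at each step, with all consecutive pairs satisfying (5.6). Hence $\|\ell_{x'}-\ell_x\|=O(1/N)$, and $\ell_x$ is a.e. equal to a single affine function $\ell$.

It follows that $\varphi=\varphi^*-\ell$ and $h=h^*-\nabla\ell$, $\mu$-a.e. The equality under $\mathbb P^*$ then gives $\psi=\psi^*+\ell$, $\nu$-a.e.

*Step 4: growth.* For $\sigma(t)=t^3(1-t)^3$, we have $f(t)\sim1/(2t)$ and $|f'(t)|\sim1/(2t^2)$ as $t\to0$. Both densities are bounded below on their supports, so (i) follows.

For (ii), choose $R_j$ with $\omega(R_j)\ge4^j$. By summing smooth bumps with small enough coefficients, we obtain an admissible $\sigma$ which is as small as we wish on each interval $[2^{-j-1},2^{-j}]$, $j\ge1$. We may thus arrange that $\min(f,|f'|)\ge R_j+j$ on $(0,2^{-j-1})$. For any dual optimizer, each of the three integrals is then at least $\gamma\,4^j2^{-j}$ for all large $j$, and so is infinite. ∎
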